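# Estimating a function with jumps from ranks: the exact minimax risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

A piecewise Sobolev function of order $m$, with a bounded number of separated jumps whose sizes are bounded below, is observed at $n$ equispaced points in standard Gaussian noise. Only the ranks of the observations are kept. We determine how well the function can then be estimated, up to an additive constant, when its oscillation is at most $\Delta=\Delta_n$. If $\Delta$ is at least twice the minimal jump size and $n\Phi(-\Delta/2)\to\infty$, the minimax average squared error is asymptotic to Pinsker's bound plus $\pi^{3/2}e^{\Delta^2/8}/(\sqrt2\,n\Delta)$.

Ranks are therefore fully efficient until $\Delta$ reaches about $\sqrt{8\log n/(2m+1)}$. Beyond that point no rank procedure attains even the optimal rate. Consistency is lost at $\sqrt{8\log n}$, and we also find the leading term of the risk above this second threshold, for $\Delta=O(\sqrt{\log n})$.

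## 1 Introduction

A natural way to estimate a function with jumps is to locate the jumps, smooth the data between them, and join the pieces. Oudshoorn (1998) showed that this attains the same asymptotic minimax risk as for smooth functions, namely the bound of Pinsker (1980); see Nussbaum (1985) for that bound in regression. Antoniadis and Gijbels (2002) obtained the optimal rate with a simpler wavelet procedure. To handle an unknown noise level, they suggest in Remark 3 of their Section 4 passing to rank statistics, as in Lombard (1988), on the ground that this preserves the structure of the regression function. We ask how accurate an estimator based on the ranks can be.

Ranks have long been used to detect and locate changes; see Pettitt (1979) and the review by Song (2026). They also arise when the response has undergone an unknown increasing transformation. Information bounds for such models are given by Bickel, Klaassen, Ritov and Wellner (1993) and Bickel and Ritov (1997). Root-$n$ estimators of the transformation are given by Horowitz (1996) and Chiappori, Komunjer and Kristensen (2015). The case of two normal samples is the binormal ROC model of Hsieh and Turnbull (1996) and Cai and Moskowitz (2004). These estimation results concern a fixed signal. To our knowledge, neither the minimax constant for rank-based regression nor its dependence on the size of the jumps has been determined.

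Our point of comparison is Oudshoorn's theorem. We show that the positions of the jumps survive ranking. Between two jumps the ranks even determine the observations themselves, up to a shift and a polylogarithmic total squared error. The loss occurs when the pieces are joined. The height of a jump can only be read from those observations on its two sides that interlace, and their number falls roughly like $ne^{-\Delta^2/8}$. Large jumps, which are the easiest to detect, are thus the hardest to measure. We prove a lower bound for this loss and construct an estimator that attains it.

Section 2 bounds the information that ranks carry about a large jump. Section 3 describes the model and the steps of the estimator. Section 4 states the minimax results, which are proved in the Appendix.

## 2 The ranks of a signal with a large jump

Write $\phi$ and $\Phi$ for the standard normal density and distribution function. Throughout, the $\epsilon_i$ are independent $N(0,1)$ variables and $R=(R_1,\dots,R_n)$ is the vector of ranks of $Z_1,\dots,Z_n$.

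We use the inequalities of Hoeffding and Bernstein, Gaussian concentration for Lipschitz functions, and the following two facts.

* *The van Trees inequality* (Gill and Levit, 1995). Suppose a smooth one-parameter model has Fisher information at most $\mathcal I$, and the prior has an absolutely continuous, compactly supported density with information $\mathcal I_0$. Then the Bayes quadratic risk is at least $1/(\mathcal I+\mathcal I_0)$.
* *The bounded differences inequality* (McDiarmid, 1989). If changing the $i$th of several independent variables changes $X$ by at most $c_i$, then $\mathbb P(|X-\mathbb EX|>x)\le2\exp(-2x^2/\sum c_i^2)$.

The first half of the next proof is the usual subtraction of a nuisance score in a transformation model (Bickel et al., 1993). The particular score chosen in the second half gives the exact constant.

**Proposition 1** *Let $Z_i=g_i+\delta\mathbf 1_J(i)+\epsilon_i$, where $J\subset\{1,\dots,n\}$ and the $g_i$ are known. Suppose that $\Delta\to\infty$ and $\max|g_i|+|\delta-\Delta|=o(1/\Delta)$. Then the Fisher information about $\delta$ in $R$ satisfies*
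$$\mathcal I(\delta)\le(1+o(1))\,\frac{n\Delta\,\phi(\Delta/2)}{2\pi}.$$

**Proof of Proposition 1:** Let $H$ be smooth and bounded, with bounded derivative. The vector field $(H(z_1),\dots,H(z_n))$ is tangent to every hyperplane $z_i=z_j$. Multiply it by the density of $Z$ and apply the divergence theorem on a cone where the ranks are constant. This gives
$$\mathbb E\Big[\sum_i\{H'(Z_i)-\epsilon_iH(Z_i)\}\,\Big|\,R\Big]=0 .$$
The score of $R$ is $\mathbb E[\sum_{i\in J}\epsilon_i\mid R]$. Add the last display to it and use Jensen's inequality. Since $\epsilon h(\epsilon)-h'(\epsilon)$ has mean zero and variance $\mathbb E(h^2+h'^2)$, we obtain
$$\mathcal I(\delta)\le\sum_i\mathbb E\big[\{\mathbf 1_J(i)-H(Z_i)\}^2+H'(Z_i)^2\big].$$

Put $z=\Delta/2+2s/\Delta$ and take $H(z)=(2/\pi)\arctan e^s$, so that $H'(z)=(\Delta/2\pi)\operatorname{sech}s$. For $i\notin J$, the density of $Z_i$ is at most $\phi(\Delta/2)e^{-s+o(1)}$, uniformly in $s$. The $i$th term is therefore at most
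$$(1+o(1))\,\frac{2\phi(\Delta/2)}{\Delta}\int e^{-s}\Big\{\frac4{\pi^2}\arctan^2e^s+\frac{\Delta^2}{4\pi^2}\operatorname{sech}^2s\Big\}ds .$$
The first part of the integral is a finite constant, and $\int e^{-s}\operatorname{sech}^2s\,ds=\pi$. The bound is thus $(1+o(1))\Delta\phi(\Delta/2)/(2\pi)$. The terms with $i\in J$ are treated by replacing $s$ with $-s$. $\square$

## 3 Estimation in a rank model

We observe only the ranks of
$$Z_i=f_i+\epsilon_i,\qquad f_i=f(i/n),\quad i=1,\dots,n .$$
Ranks do not depend on the unit of measurement, so for noise of unknown level $\sigma$ the function $f$ stands for the signal divided by $\sigma$.

Fix integers $m,D\ge1$ and constants $K,S,\kappa>0$ with $(D+1)\kappa<1$. For $\Delta=\Delta_n\ge2S$, let $\mathcal H(\Delta)$ be the class of left-continuous functions on $[0,1]$ satisfying the following conditions.

**M1:** $\sup f-\inf f\le\Delta$.

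**M2:** The discontinuities are $t_1<\dots<t_d$, where $0\le d\le D$ and $t_{j+1}-t_j>\kappa$, with $t_0=0$ and $t_{d+1}=1$.

**M3:** Every jump has absolute size at least $S$.

**M4:** On each piece $f^{(m-1)}$ is absolutely continuous, and $\sum_j\int_{t_j}^{t_{j+1}}(f^{(m)})^2\le K$.

This is the class of Antoniadis and Gijbels, with their boundedness condition made quantitative. The ranks carry no information about an additive constant, so we put
$$\|v\|_n^2=\frac1n\sum v_i^2,\qquad\|v\|_\circ=\min_{c\in\mathbb R}\|v-c\|_n,\qquad\mathcal R_n(\Delta)=\inf_{\hat f=\hat f(R)}\ \sup_{f\in\mathcal H(\Delta)}\mathbb E\|\hat f-f\|_\circ^2 .$$
The two quantities that govern this risk are
$$P_n=\gamma(m,K)\,n^{-\frac{2m}{2m+1}},\qquad\rho_n=\frac{\pi}{2n\Delta\,\phi(\Delta/2)}=\frac{\pi^{3/2}e^{\Delta^2/8}}{\sqrt2\,n\Delta},$$
where $\gamma(m,K)=\{K(2m+1)\}^{1/(2m+1)}\{m/(\pi(m+1))\}^{2m/(2m+1)}$ is Pinsker's constant.

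Our estimator has four steps.

**S1:** Locate the jumps and discard a few observations around each.

**S2:** On each remaining segment, reconstruct the observations up to a shift.

**S3:** Smooth the reconstructed observations.

**S4:** Estimate the relative levels of the segments.

In this section we write $\ell=\log n$, assume $\Delta=O(\sqrt\ell)$, and normalize $\inf f=0$. All statements are for large $n$ and are uniform over $\mathcal H(\Delta)$. The constants $c,C>0$ may change from line to line. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-q})$ for every $q$. We write $X\prec a$ if $|X|\le\ell^Ca$ w.o.p.

A *run* is a set $I$ of at least $\kappa n/2$ consecutive indices such that $\bigcup_{i\in I}((i-1)/n,i/n]$ contains no jump. Its *range* is the interval $[\min_If_i,\max_If_i]$. We put
$$\mu_I=\frac1{|I|}\sum_{i\in I}f_i,\qquad F_I(z)=\frac1{|I|}\sum_{i\in I}\Phi(z-f_i).$$

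On each piece, the Sobolev interpolation inequality gives $\int f'^2\le C(K+\Delta^2)\le C\ell$. Hence $|f(x)-f(y)|\le C\sqrt{\ell|x-y|}$ there, and the variation of $f$ on the piece is at most $C\sqrt\ell$. In particular,
$$\#\{i\in I:|f_i-v|\le1/\ell\}\ge n\ell^{-4}\quad\text{for every $v$ in the range of $I$.}\tag{1}$$
Two consequences will be used repeatedly:
$$(\operatorname{logit}F_I)'\ge\ell^{-5}\quad\text{on }\mathbb R,\tag{2}$$
$$\Phi(z-f_i)\le\ell^5F_I(z),\qquad\Phi(f_i-z)\le\ell^5\{1-F_I(z)\}\qquad(i\in I,\ |z|\le3\ell).\tag{3}$$
For (2), note that $F_I'\ge c\ell^{-4}$ on the range by (1). Outside the range, use $\phi(t)\ge c\,\Phi(-t)$ for $t\ge0$. For (3), apply (1) with $v=f_i$ and use $(\log\Phi)'(t)\le1+|t|$.

### 3.1 Estimation between known jump-points

**Proposition 2** *For each run $I$ there is a continuous, strictly increasing distribution function $\hat F_I$, computed from the ranks $R_i^I$ within $I$, such that w.o.p.*
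$$F_I(z+\mu_I-\zeta_n)\le\hat F_I(z)\le F_I(z+\mu_I+\zeta_n)\quad\text{for all }|z|\le\ell,\tag{4}$$
*where $\zeta_n=\ell^Cn^{-1/2}$. The variables $\hat Z_i=\hat F_I^{-1}\big(R_i^I/(|I|+1)\big)$ satisfy*
$$\sum_{i\in I}(\hat Z_i-Z_i+\mu_I)^2\prec1.\tag{5}$$

**Proof of Proposition 2:** We begin with an undersmoothed estimate of $f$, obtained by averaging probits of paired comparisons as in Mosteller (1951).

Divide $I$ into $\lceil\ell^2\rceil$ consecutive *cells* of nearly equal size. On two adjacent cells, $f$ oscillates by at most 1. Divide each cell into consecutive *bins* of between $\sqrt n$ and $3\sqrt n$ indices, and let $\theta_B$ be the mean of $f_i$ over the bin $B$. Then $|f_i-\theta_B|\le C\sqrt\ell\,n^{-1/4}$ for $i\in B$.

Fix $\chi\in C^2[0,1]$ with $\chi(\Phi(t/\sqrt2))=t$ for $|t|\le2$. For distinct bins $B,B'$ in equal or adjacent cells, let $U_{BB'}$ be the proportion of pairs $(i,i')\in B\times B'$ with $R_i>R_{i'}$. Set $d_{BB'}=\chi(U_{BB'})$ and $d_{BB}=0$. In the Taylor expansion of $\Phi((f_i-f_{i'})/\sqrt2)$ the linear terms average to zero, so
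$$\mathbb EU_{BB'}=\Phi\big((\theta_B-\theta_{B'})/\sqrt2\big)+O(\ell n^{-1/2}).$$
Since $\operatorname{Var}U_{BB'}=O(n^{-1/2})$, it follows that $\mathbb Ed_{BB'}=\theta_B-\theta_{B'}+O(\ell n^{-1/2})$.

Let $\mathcal C_k$ be the set of bins in the $k$th cell. For $B\in\mathcal C_k$ define
$$\hat\theta_B=\operatorname*{ave}_{B'\in\mathcal C_k}d_{BB'}+\sum_{k'<k}\ \operatorname*{ave}_{B'\in\mathcal C_{k'+1},\,B''\in\mathcal C_{k'}}d_{B'B''}.$$
Write $B(i)$ for the bin containing $i$. Let $\hat g_i$ be $\hat\theta_{B(i)}$ minus its average over $i\in I$, and let $e_i=\hat g_i-(f_i-\mu_I)$. By telescoping,
$$\mathbb Ee_i=\theta_{B(i)}-f_i+O(\ell^3n^{-1/2}).$$
The bound on the variation of $f$ gives $n^{-1}\sum|\theta_{B(i)}-f_i|\le C\sqrt{\ell/n}$.

Changing one observation changes $e_i$ by $O(n^{-1/2})$ if $i$ is in the same bin, and by $O(\ell^2/n)$ otherwise. The bounded differences inequality therefore gives, for any deterministic weights $|w_i|\le1$,
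$$\max_i|e_i|\prec n^{-1/4},\qquad\frac1n\sum_iw_ie_i\prec n^{-1/2}.\tag{6}$$

Put $\hat F_I(z)=|I|^{-1}\sum\Phi(z-\hat g_i)$. For $|t|\le3\ell$ and $|e|\le1/\ell$ we have
$$\Phi(t-e)=\Phi(t)-e\phi(t)+O(\ell^2e^2\Phi(t)),\qquad\phi(t)\le C\ell\,\Phi(t).$$
With (3) and (6), this yields $\hat F_I(z)/F_I(z+\mu_I)-1\prec n^{-1/2}$ for each $|z|\le\ell+1$. The same holds for the upper tails, so the two logits differ by $\prec n^{-1/2}$. Now (2) gives (4) on a grid of mesh $1/n$, and monotonicity extends it to all $|z|\le\ell$.

Finally, let $q_k=F_I^{-1}(k/(|I|+1))$, so that $|q_k|\le C\sqrt\ell$. By (4), the $k$th smallest $\hat Z_i$ is within $\zeta_n$ of $q_k-\mu_I$. Suppose that $\ell^4\le k\le(|I|+1)/2$. By (2), the expected number of observations of $I$ below $q_k\pm\ell^6k^{-1/2}$ differs from $k$, in the corresponding direction, by at least $c\ell\sqrt k$. Bernstein's inequality then shows that the order statistics of $I$ satisfy $Z_{(k)}-q_k\prec k^{-1/2}$. For $k<\ell^4$ the same bound follows from $\max|Z_i|\le\ell$ w.o.p. The upper half of the sample is symmetric, and summing the squares proves (5). $\square$

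For step **S3** we use Pinsker's filter with a boundary correction. Define $\Omega$ by
$$\Omega^{2m+1}=\frac{\pi nK(m+1)(2m+1)}m,\quad\text{so that}\quad P_n=(2m+1)K\Omega^{-2m}=\frac{m\,\Omega}{\pi n(m+1)}.\tag{7}$$
On a run of $N$ indices, let $W$ be the circulant matrix with Fourier multipliers $\min\{1,(2n|\sin(\pi k/N)|/\Omega)^m\}$. Let $Q$ be the orthogonal projection onto the image under $W$ of the polynomials of degree at most $m$, and put
$$\Lambda=\mathrm{Id}-(\mathrm{Id}-Q)W.$$
This matrix preserves those polynomials and has norm at most 2.

On the interval of length $N/n$ covered by the run, write $f$ as a polynomial of degree at most $m$ plus a periodic function $g$, where $g^{(m)}$ is $f^{(m)}$ minus its mean. The difference $n^m\nabla^mg$, with step $1/n$, is a B-spline average of $g^{(m)}$, and the translates of the B-spline have constant sum. Jensen's inequality gives
$$\frac1n\sum_{i\in I}(\Lambda f-f)_i^2\le\frac1n\sum_{i\in I}(Wg)_i^2\le\Omega^{-2m}\int(g^{(m)})^2\le\Omega^{-2m}\int(f^{(m)})^2,$$
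where the integrals are over that interval. Since $Q$ has rank at most $m$,
$$\operatorname{tr}\Lambda^{\mathsf T}\Lambda\sim\frac{N\Omega}{\pi n}\int_0^1(1-x^m)^2dx=\frac{2m}{2m+1}\,NP_n .$$

Over any fixed family of disjoint runs, the squared bias of $\Lambda Z$ in the norm $\|\cdot\|_n$ thus totals at most $P_n/(2m+1)$. The variance totals at most $(1+o(1))2mP_n/(2m+1)$. The norm of the error is a $2n^{-1/2}$-Lipschitz function of $\epsilon$, so it is at most $(1+o(1))\sqrt{P_n}$ w.o.p.

Let $\tilde g^I$ be $\Lambda\hat Z$, centred to have mean zero on $I$. By (5), we conclude that
$$\frac1n\sum_I\sum_{i\in I}\{\tilde g^I_i-(f_i-\mu_I)\}^2\le(1+o(1))P_n\quad\text{w.o.p.}\tag{8}$$

### 3.2 A discontinuity locator based on ranks

Let $L=\lceil\ell^2\rceil$ and call $((b-1)L/n,bL/n]$ the $b$th block. For $2\le b\le n/L-1$, compute the proportion of design points $i/n$ in block $b-1$ for which $R_{i+2L}>R_i$. Discard block $b$ if this proportion differs from $1/2$ by more than $\frac12\{\Phi(S/\sqrt2)-\frac12\}$.

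If blocks $b-1$, $b$, $b+1$ contain no jump, the proportion has mean $1/2+o(1)$. If block $b$ contains a jump, its mean differs from $1/2$ by at least $\Phi(S/\sqrt2)-1/2-o(1)$. By Hoeffding's inequality, w.o.p. we discard all blocks containing a jump, and no others except possibly their neighbours.

On this event $O(\ell^2)$ indices are discarded, and the rest form $d+1$ runs. The family of runs belongs to a deterministic list of at most $4^D$ *admissible* families. A statement that holds w.o.p. for each fixed family therefore holds w.o.p. for the selected one.

### 3.3 Joining the segments

For disjoint index sets $I,J$ define
$$a(z)=\#\{i\in I:Z_i>z\},\qquad b(z)=\#\{j\in J:Z_j\le z\}.$$
The set of pairs $(a(z),b(z))$, $z\in\mathbb R$, is determined by the ranks.

First let $I,J$ be runs whose ranges are at distance $\Gamma\ge0$. From the empirical equal error rate we form an estimate of $\mu_J-\mu_I$:
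$$\hat p=\max_z\min\Big\{\frac{a(z)}{|I|},\frac{b(z)}{|J|}\Big\},\qquad\hat d_{IJ}=\hat F_I^{-1}(1-\hat p)-\hat F_J^{-1}(\hat p).$$
Given a threshold $\nu\ge\exp(\ell^{1/3})$, we call the runs *linked* if $n\min(\hat p,1-\hat p)\ge\nu$.

**Proposition 3** *The following hold w.o.p.*

*(i) If $I,J$ are linked, then $|\hat d_{IJ}-(\mu_J-\mu_I)|\le\ell^C\nu^{-1/2}$ and $\Gamma\le\sqrt{8\ell}$.*

*(ii) If they are not linked, then $e^{\Gamma^2/8}\ge n/(2\nu\ell^5)$.*

*(iii) If $\Gamma\ge1$, then $\hat p<1/2$ exactly when the range of $J$ lies above that of $I$.*

**Proof of Proposition 3:** Define $z_*$ and $p$ by $1-F_I(z_*)=F_J(z_*)=p$, and let $\bar p=\min(p,1-p)$. By monotonicity, $\hat p$ lies between $a(z_*)/|I|$ and $b(z_*)/|J|$. Bernstein's inequality gives
$$|\hat p-p|\le\ell\sqrt{\bar p/n}+\ell^2/n\quad\text{w.o.p.}$$
Thus linked runs have $n\bar p\ge\nu/2$, and unlinked runs have $n\bar p\le2\nu$. In the linked case $|\operatorname{logit}\hat p-\operatorname{logit}p|\le C\ell\nu^{-1/2}$, and the error bound follows from (2) and (4).

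For every $z$, the number $p$ lies between $1-F_I(z)$ and $F_J(z)$. Take $z$ midway between the two ranges, or in both ranges if they meet. Then (1) gives
$$\ell^{-5}e^{-\Gamma^2/8}\le\ell^{-4}\Phi(-\Gamma/2-1/\ell)\le\bar p\le\Phi(-\Gamma/2).$$
When $\Gamma>0$, the last bound applies to $p$ if $J$ lies above $I$, and to $1-p$ otherwise. The remaining assertions follow. $\square$

For a gap of nearly maximal size we need a more accurate estimate. Let $I$ and $J$ now be unions of disjoint runs, and put $A=\mathbb Ea$ and $B=\mathbb Eb$. Define the rank statistics
$$T(t)=1\vee\max_z\min\{e^ta(z),e^{-t}b(z)\},\qquad t\in\mathbb R.$$
Fix an integer $M$, and let $p_k=(k-\frac12)/M$ and $s_k=\frac12\operatorname{logit}p_k$ for $k=1,\dots,M$. Put
$$u=\frac1M\sum_{k=1}^M\Big\{A^{-1}\big(e^{-s_k}T(s_k)\big)-B^{-1}\big(e^{s_k}T(s_k)\big)\Big\}.\tag{9}$$
If $A$ and $B$ were known up to translations, formula (9) would estimate their relative translation, with error $u$.

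Define $z_t$ by $e^tA(z_t)=e^{-t}B(z_t)$, and set
$$\lambda=A(z_0),\qquad\alpha_t=\frac{a(z_t)}{A(z_t)}-1,\qquad\beta_t=\frac{b(z_t)}{B(z_t)}-1,\qquad X=\frac1M\sum_k(\alpha_{s_k}+\beta_{s_k}).$$

**Proposition 4** *Suppose that $\Delta\to\infty$ and $n\Phi(-\Delta/2)\to\infty$. Suppose also that $f_i\le\eta_n$ on $I$ and $f_j\ge\Delta-\eta_n$ on $J$, where $\eta_n\to0$. Then:*

*(i) $\lambda\ge(1+o(1))\sqrt{|I||J|}\,\Phi(-\Delta/2)$.*

*(ii) There is an event $E$ of overwhelming probability on which $u=o(1)$, and $\mathbb E[(u+2X/\Delta)^2\mathbf 1_E]=o(\lambda^{-1}\Delta^{-2})$.*

*(iii) $\lambda\,\mathbb EX^2\to V_M:=\frac4M\sum_k\sqrt{p_k(1-p_k)}$, and $V_M\to\pi/2$ as $M\to\infty$.*

*(iv) If another such pair of sets differs from $(I,J)$ in $O(\ell^2)$ indices, its quantities $\tilde\lambda,\tilde X$ satisfy $\tilde\lambda\sim\lambda$ and $\mathbb E(X-\tilde X)^2=o(1/\lambda)$.*

**Proof of Proposition 4:** We have
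$$\Phi(-z)\le A(z)/|I|\le\Phi(\eta_n-z),\qquad\Phi(z-\Delta)\le B(z)/|J|\le\Phi(z-\Delta+\eta_n),$$
so $z_0=\Delta/2+o(1)$. Since $\log\Phi$ has a bounded second derivative,
$$\lambda^2=A(z_0)B(z_0)\ge|I||J|\,\Phi(-z_0)\Phi(z_0-\Delta)\sim|I||J|\,\Phi(-\Delta/2)^2 .$$
This proves (i) and shows that $\lambda\to\infty$. Mills' ratio gives
$$-A'/A\sim\Delta/2,\qquad B'/B\sim\Delta/2\qquad\text{uniformly for }|z-\Delta/2|\le1.\tag{10}$$
Hence $A(z_t)\sim\lambda e^{-t}$ and $B(z_t)\sim\lambda e^t$ for fixed $t$.

To prove (ii), write $\lambda_t=e^tA(z_t)$ and $z(v)=z_t+2v/(\Delta\sqrt\lambda)$. For fixed $v$, the increments of $a$ and $b$ between $z_t$ and $z(v)$ have variance $O(\sqrt\lambda)$. By (10),
$$\sqrt\lambda\Big\{\frac{e^ta(z(v))}{\lambda_t}-1\Big\}=\sqrt\lambda\,\alpha_t-v+o_P(1),\qquad\sqrt\lambda\Big\{\frac{e^{-t}b(z(v))}{\lambda_t}-1\Big\}=\sqrt\lambda\,\beta_t+v+o_P(1).$$
The left sides are monotone in $v$, so these expansions are uniform on bounded sets. The variables $\sqrt\lambda\,\alpha_t$ and $\sqrt\lambda\,\beta_t$ are bounded in $L^4$. Maximizing the smaller of the two expressions therefore gives
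$$Y_t:=\log\{T(t)/\lambda_t\}=\tfrac12(\alpha_t+\beta_t)+o_P(\lambda^{-1/2}).\tag{11}$$

Before truncation at 1, $T(t)$ lies between $\lambda_t(1+\alpha_t)$ and $\lambda_t(1+\beta_t)$. Moreover $Y_t\ge-\log\lambda_t$ always, and $\min(\alpha_t,\beta_t)<-1/2$ has probability $O(e^{-c\lambda})$. Thus $\sqrt\lambda\,Y_t$ is bounded in $L^4$, and the remainder in (11) is $o(\lambda^{-1/2})$ in $L^2$.

Bernstein's inequality, applied separately for $\lambda\ge\ell^3$ and $\lambda<\ell^3$, gives $|Y_t|\le1$ w.o.p. in the first case and $|Y_t|\le C\log\ell$ w.o.p. in the second. In the second case $\Delta\ge\sqrt\ell$ by (i). So $Y_t=o(\Delta)$ w.o.p. in both cases. By (10), the $k$th term in (9) then equals $-(4+o(1))Y_{s_k}/\Delta$. This proves (ii).

Each indicator in $a(z_t)$ or $b(z_t)$ has mean $o(1)$. Consequently
$$\lambda\operatorname{Cov}(\alpha_s,\alpha_t)\to e^{\min(s,t)},\qquad\lambda\operatorname{Cov}(\beta_s,\beta_t)\to e^{-\max(s,t)} .$$
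The $\alpha$'s are independent of the $\beta$'s, and the $s_k$ are symmetric about 0. Hence
$$\lambda\,\mathbb EX^2\to\frac2{M^2}\sum_k\{2(M-k)+1\}\sqrt{\frac{p_k}{1-p_k}}=V_M .$$
This is a Riemann sum for $4\int_0^1\sqrt{p(1-p)}\,dp=\pi/2$, which proves (iii).

For (iv), inequality (3) shows that $\tilde A/A$ and $\tilde B/B$ are $1+O(\ell^7/n)$ on $|z|\le\ell$. By (10), $\tilde z_t-z_t=o(1/\Delta)$ and $\tilde\lambda\sim\lambda$. The differences $a(z_t)-\tilde a(\tilde z_t)$ and $b(z_t)-\tilde b(\tilde z_t)$ are then sums of independent terms with total variance $o(\lambda)$, and (iv) follows. $\square$

## 4 Estimating the regression function

We can now state the main results. The parameters $m,K,S,\kappa,D$ are fixed as in Section 3, and $\Delta=\Delta_n\ge2S$.

**Theorem 1** *If $n\Phi(-\Delta/2)\to\infty$, then*
$$\mathcal R_n(\Delta)=(1+o(1))\left\{\gamma(m,K)\,n^{-\frac{2m}{2m+1}}+\frac{\pi^{3/2}}{\sqrt2}\,\frac{e^{\Delta^2/8}}{n\Delta}\right\}.$$

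Since $\mathcal R_n(\Delta)$ is nondecreasing in $\Delta$, a comparison of the two terms gives the following threshold.

**Corollary 1** *Define $c_n$ by*
$$\Delta^2=\frac{8\log n}{2m+1}+4\log\log n+8c_n .$$
*Then $\mathcal R_n(\Delta)\sim P_n$ if and only if $c_n\to-\infty$, and $\mathcal R_n(\Delta)=O(P_n)$ if and only if $c_n$ is bounded above. If $c_n\to c\in\mathbb R$, then*
$$n^{\frac{2m}{2m+1}}\,\mathcal R_n(\Delta)\to\gamma(m,K)+\tfrac14\pi^{3/2}\sqrt{2m+1}\;e^c .$$

For still larger jumps the observations on different levels cease to interlace. The least favourable functions may then have more than two levels.

**Theorem 2** *If $\Delta=O(\sqrt{\log n})$, then*
$$\mathcal R_n(\Delta)=(1+o(1))\max_{2\le k\le D+1}\frac{1-k^{-2}}{12}\Big(\Delta-(k-1)\sqrt{8\log n}\Big)_+^2+o(1).$$
*In particular, $\mathcal R_n(\Delta)\to0$ if and only if $\limsup(\Delta-\sqrt{8\log n})\le0$.*

**Remarks**

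1. The term $\rho_n$ is entirely due to ranking. If the $Z_i$ are available, the run means estimate the $\mu_I$ with error $\prec n^{-1/2}$. By (8), the risk is then at most $(1+o(1))P_n$ throughout the range of both theorems.

2. The lower bounds apply to every function of the ranks. They therefore cover any choice of rank scores, followed by any detector and any smoother. Our estimators use $m,K,S$ and $\Delta$, and we do not address adaptation to these parameters.

3. The leading term remains undetermined in a window of width $o(1)$ around $\sqrt{8\log n}$, where $n\Phi(-\Delta/2)$ is bounded and $\Delta\le\sqrt{8\log n}+o(1)$. There Theorem 2 shows only that the risk tends to zero.

## 5 Appendix: Proofs of Theorems 1 and 2

Projecting an estimate onto the convex set $\{v:\max v_i-\min v_i\le\Delta\}$ does not increase its loss, and leaves a loss of at most $\Delta^2$. We apply this projection to all estimators. Events of probability $O(n^{-2})$ may then be ignored, and an estimator may be defined arbitrarily on them.

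### Lower bound in Theorem 1

By passing to subsequences, we may assume that $\Delta$ is bounded or tends to infinity. We use a prior of the form
$$f=g+\delta\mathbf 1_{(1/2,1]},$$
with $g$ and $\delta$ independent. The prior for $g$ is the usual one for deriving Pinsker's bound from the van Trees inequality.

Fix a small $\eta>0$. Let $\varphi_k$ range over the functions $\sqrt2\cos\omega x$ and $\sqrt2\sin\omega x$ with frequency $\omega=\omega_k\in2\pi\mathbb Z\cap[\eta\Omega,\Omega)$. They are orthonormal both in $L_2[0,1]$ and for $\|\cdot\|_n$. Put
$$g=\sum_k\sqrt{(1-\eta)v_k}\;\xi_k\varphi_k,\qquad v_k=n^{-1}\{(\Omega/\omega_k)^m-1\}.$$
The $\xi_k$ are independent, with a smooth, symmetric, compactly supported density of variance 1 and information at most $1+\eta$.

Then $\|g\|_\infty\le C\Omega/\sqrt n\le Cn^{-1/6}$. The integral $\int(g^{(m)})^2$ is a sum of $O(\Omega)$ independent terms of size $O(1/\Omega)$, and by (7) its mean is at most $(1-\eta+o(1))K$. It is therefore at most $K$ w.o.p.

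If $\Delta$ is bounded, take $\delta=S$. If $\Delta\to\infty$, the hypothesis gives $\Delta^2\rho_n\to0$, so we can choose $h$ with
$$\sqrt{\rho_n}+n^{-1/6}=o(h),\qquad h=o(1/\Delta).$$
We then give $\delta$ the squared cosine density on $[\Delta-3h,\Delta-h]$, whose information is $\pi^2/h^2$. In both cases M1–M3 always hold and M4 holds w.o.p. It thus suffices to bound the Bayes risk.

Let $\Pi$ be the orthogonal projection onto vectors that are constant on each half of the design. Then
$$\|\hat f-f\|_\circ^2=\|(\mathrm{Id}-\Pi)\hat f-g\|_n^2-\|\Pi g\|_n^2+\|\Pi(\hat f-f)\|_\circ^2 .\tag{12}$$
Since $\Pi$ has rank two, $\mathbb E\|\Pi g\|_n^2\le2\max v_k=O(1/n)$.

For the first term of (12), reveal $\delta$ and all the $Z_i$. The van Trees inequality for each coefficient, together with (7), bounds its expectation below by
$$\frac{1-\eta}{1+\eta}\sum_k\frac1{n+1/v_k}=\frac{1-\eta}{1+\eta}\cdot\frac1n\sum_k\{1-(\omega_k/\Omega)^m\}\ge(1-4\eta-o(1))P_n .$$
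If $\Delta$ is bounded, then $\rho_n=O(1/n)$ and nothing more is needed.

If $\Delta\to\infty$, reveal $g$ for the last term of (12). That term equals $(\frac14+o(1))(\hat\delta-\delta)^2$ for some function $\hat\delta$ of $R$ and $g$. Proposition 1 gives $\mathcal I(\delta)\le(1+o(1))/(4\rho_n)$ on the support of the prior, and $\pi^2/h^2=o(1/\rho_n)$. By the van Trees inequality, the term has expectation at least $(1+o(1))\rho_n$. Add the bounds and let $\eta\to0$. $\square$

### Upper bound in Theorem 1

Let $\psi_n^2=P_n+\rho_n$, which tends to zero. Select the runs as in Section 3.2. Form the graph of linked runs with threshold $\nu=\psi_n^{-2}\exp(\ell^{1/3})$, taking each pair in left-to-right order.

In each component of the graph, give one run the level 0. Obtain levels $\hat\mu_I$ for the other runs by adding the estimates $\hat d$, with the appropriate signs, along a spanning tree. By Proposition 3(i), w.o.p. the errors $\hat\mu_I-\mu_I$ are constant on each component up to $o(\psi_n)$.

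We have $n\psi_n^2\ge c\max\{n^{1/(2m+1)},e^{\Delta^2/8}/\sqrt\ell\}$. By Proposition 3(ii), any unlinked pair therefore satisfies
$$\Gamma^2\ge\max\Big\{\frac{8\ell}{2m+1},\ \Delta^2\Big\}-C\ell^{1/3}.$$
Since $\Gamma\le\Delta$, this forces $\Delta\ge c\sqrt\ell$ and $\Gamma\ge\Delta-\eta_n$, where $\eta_n=C\ell^{-1/6}$. One of the two ranges then lies in $[0,\eta_n]$ and the other in $[\Delta-\eta_n,\Delta]$.

Suppose the graph is disconnected. Every run then belongs to an unlinked pair, so it is of one of these two types, and runs of the same type are linked. There are thus exactly two components. Their unions $I$ (lower) and $J$ (upper) satisfy the hypotheses of Proposition 4, and Proposition 3(iii) tells us which is which.

In this case define
$$\hat A(z)=\sum_{I'\subset I}|I'|\{1-\hat F_{I'}(z-\hat\mu_{I'})\},\qquad\hat B(z)=\sum_{J'\subset J}|J'|\,\hat F_{J'}(z-\hat\mu_{J'}),$$
where the sums are over the selected runs. Compute (9) with $\hat A,\hat B$ in place of $A,B$, and add the result to all levels in the upper component.

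To see the effect, let $-c_I$ and $-c_J$ be the common errors of the two components before this addition. By (4) and monotonicity, at the arguments occurring in (9),
$$\hat A^{-1}=A^{-1}-c_I+o(\psi_n),\qquad\hat B^{-1}=B^{-1}-c_J+o(\psi_n).$$
The added quantity is therefore $u+c_J-c_I+o(\psi_n)$. Up to a common constant and $o(\psi_n)$, the final level errors are 0 on $I$ and $u$ on $J$.

On each run $I'$ we estimate $f$ by $\tilde g^{I'}+\hat\mu_{I'}$. At the discarded indices we use the level of the first run, which adds $O(\ell^3/n)$ to the loss. Since each $\tilde g^{I'}$ is centred, the loss on the runs is the sum of the left side of (8) and the loss in the levels. The first part is at most $(1+o(1))P_n$ w.o.p. The second is $o(\psi_n^2)$ if the graph is connected. Otherwise it is at most
$$(1+o(1))\,w(1-w)u^2+o(\psi_n^2),\qquad w=|I|/n .$$

The selected sets depend on the same data as $u$, and we must allow for this when taking the expectation. There are at most $4^D$ admissible families, and those of the two-level form above differ from one another in $O(\ell^2)$ indices. If any exists, fix one, with quantities $X,\lambda,w$. By Proposition 4(ii) and (iv), the variables $u$ of all these families are within $o(\lambda^{-1/2}\Delta^{-1})$ in $L^2$ of the single variable $-2X/\Delta$, on an event of overwhelming probability.

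Whichever family is selected, Proposition 4(i) and (iii) thus bound the expected loss in the levels, apart from $o(\psi_n^2)$, by
$$(1+o(1))\frac{4V_M\,w(1-w)}{\lambda\Delta^2}\le(1+o(1))\frac{2V_M}{n\Delta^2\Phi(-\Delta/2)}=(1+o(1))\frac{2V_M}\pi\,\rho_n .$$
Since $2V_M/\pi\to1$ as $M\to\infty$, the theorem follows. $\square$

### Proof of Theorem 2

We first record an identity. Divide $[0,1]$ into consecutive intervals of lengths $w_1,\dots,w_k$. Let $v_j$ be the indicator of the intervals after the $j$th, so that $v_k=0$. Let $\bar x$ be the step function equal to the midpoint on each interval.

For $x$ uniform on $[0,1]$, the variable $v_j(x)-x$ is uniform on an interval of length 1. Also, $x-\bar x$ is orthogonal to all step functions on the partition and has variance $\sum w_i^3/12$. Hence
$$\operatorname{Var}(v_j-\bar x)=\frac{1-\sum_iw_i^3}{12}\le\frac{1-k^{-2}}{12},\qquad j=1,\dots,k.\tag{13}$$
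For equal lengths there is equality, and $\bar x$ is the average of the $v_j$ up to a constant.

*Lower bound.* Take $2\le k\le D+1$ with $T=\Delta-(k-1)\sqrt{8\ell}>0$, and use intervals of equal length. The $k$ functions
$$f^{[j]}=\sqrt{8\ell}\,(v_1+\dots+v_{k-1})+Tv_j,\qquad j=1,\dots,k,$$
belong to $\mathcal H(\Delta)$. With probability tending to one, $\max|\epsilon_i|<\sqrt{2\ell}$. On this event all $k$ functions produce the same ranks. The average loss of a single vector against them is smallest at their mean, and by (13) it is at least $(1+o(1))T^2(1-k^{-2})/12$.

*Upper bound.* Form the graph of linked runs with $\nu=\exp(\ell^{1/3})$. All the following statements hold w.o.p. By (6) and Proposition 3(i), we know $f$ on each component up to an additive constant and a uniform error $o(1)$.

By Proposition 3(ii), runs in different components have ranges at distance at least $\Gamma_n:=\sqrt{8\ell}-C\ell^{-1/6}$. Linked runs have ranges at distance at most $\sqrt{8\ell}<2\Gamma_n$, so no link passes over the range of a run of another component. The convex hulls of the ranges of the components are therefore at distance at least $\Gamma_n$ from one another. Their order is known from Proposition 3(iii).

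Suppose there are $k\le D+1$ components. Stack their estimates in the correct order, with gaps exactly $\Gamma_n$, and call the result $f^\circ$. Identify the components with consecutive intervals whose lengths $w_j$ are proportional to their numbers of indices. On the runs,
$$f=f^\circ+\text{constant}+\sum_{j<k}u_jv_j+o(1),\qquad u_j\ge0,\quad\sum_ju_j\le T':=\Delta-(k-1)\Gamma_n .$$
The function $\sum u_jv_j$ lies in the convex hull of $T'v_1,\dots,T'v_k$. By (13), the estimate $f^\circ+T'\bar x$ has root loss on the runs at most
$$T'\sqrt{(1-k^{-2})/12}+o(1).$$
Give the discarded indices any one of the fitted values; this adds $O(\ell^3/n)$ to the loss. Since $T'=\Delta-(k-1)\sqrt{8\ell}+o(1)$, and the case $k=1$ contributes $o(1)$, the upper bound follows. $\square$

## References

A. Antoniadis and I. Gijbels (2002). Detecting abrupt changes by wavelet methods. *J. Nonparametr. Statist.*, **14**, 7–29.

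P. J. Bickel, C. A. J. Klaassen, Y. Ritov and J. A. Wellner (1993). *Efficient and Adaptive Estimation for Semiparametric Models*. Johns Hopkins University Press, Baltimore.

P. J. Bickel and Y. Ritov (1997). Local asymptotic normality of ranks and covariates in transformation models. In *Festschrift for Lucien Le Cam*, Springer, 43–54.

T. Cai and C. S. Moskowitz (2004). Semi-parametric estimation of the binormal ROC curve for a continuous diagnostic test. *Biostatistics*, **5**, 573–586.

P.-A. Chiappori, I. Komunjer and D. Kristensen (2015). Nonparametric identification and estimation of transformation models. *J. Econometrics*, **188**, 22–39.

R. D. Gill and B. Y. Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, **1**, 59–79.

J. L. Horowitz (1996). Semiparametric estimation of a regression model with an unknown transformation of the dependent variable. *Econometrica*, **64**, 103–137.

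F. Hsieh and B. W. Turnbull (1996). Nonparametric and semiparametric estimation of the receiver operating characteristic curve. *Ann. Statist.*, **24**, 25–40.

F. Lombard (1988). Detecting change points by Fourier analysis. *Technometrics*, **30**, 305–310.

C. McDiarmid (1989). On the method of bounded differences. In *Surveys in Combinatorics*, Cambridge University Press, 148–188.

F. Mosteller (1951). Remarks on the method of paired comparisons, I. *Psychometrika*, **16**, 3–9.

M. Nussbaum (1985). Spline smoothing in regression models and asymptotic efficiency in $L_2$. *Ann. Statist.*, **13**, 984–997.

C. G. M. Oudshoorn (1998). Asymptotically minimax estimation of a function with jumps. *Bernoulli*, **4**, 15–33.

A. N. Pettitt (1979). A non-parametric approach to the change-point problem. *Applied Statistics*, **28**, 126–135.

M. S. Pinsker (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission*, **16**, 120–133.

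H. Song (2026). Nonparametric change-point analysis: representations, calibration, and localization. arXiv:2611.32158.
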